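# A Short Proof of the Spectral Seriation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The seriation problem asks for all orderings of a set of objects in which similarity never increases as one moves away from any given object. Atkins, Boman and Hendrickson proved that, when such an ordering exists, all of them are found by recursively sorting exact Fiedler vectors. We give a shorter and more elementary proof. It rests on one observation: if a Fiedler vector of a correctly ordered matrix is split into its rising and falling parts, then both parts lie in the Fiedler eigenspace. This yields a monotone Fiedler vector at once. A few more lines show that the Fiedler value is simple when the matrix is also irreducible with a zero corner entry. The only tools are the Rayleigh principle and Chebyshev's sum inequality.

## 1. Introduction.

Dating archaeological deposits and mapping a genome both require a linear order to be recovered from pairwise similarities. Let $a_{ij}=a_{ji}$ be the similarity of objects $i$ and $j$. Following Robinson [13], one looks for the orderings in which

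$$a_{ik}\le \min(a_{ij},a_{jk})\qquad\text{whenever distinct } i,j,k \text{ appear in this order.}\tag{1}$$

An instance is *well posed* if such an ordering exists.

Well-posed instances can be solved combinatorially [4, 10]. Atkins, Boman and Hendrickson [1, 2] showed that they can also be solved by sorting an eigenvector of the Laplacian, the *Fiedler vector*. Their main theorem is that, on well-posed input and with exact eigenvectors, the algorithm Spectral–Sort returns a PQ-tree representing precisely the orderings that satisfy (1). We reprove this in full as Theorem 5.1, allowing ties both among the similarities and among the entries of the eigenvector.

The proof in [1] has two substantial parts. The first, Theorem 3.1 there, produces a monotone Fiedler vector. It constructs the matrix by which the Laplacian acts on consecutive differences, determines the signs of its entries, shifts it, and applies the Perron–Frobenius theorem. (The authors credit a simplification of this part to N. Kahale.) The second and longer part, Lemmas 4.3–4.5 and Theorem 4.6, shows that the Fiedler value is simple for an irreducible, correctly ordered matrix with a zero corner entry. It uses two auxiliary matrices, a test vector, an eigenvalue bound of Fiedler [5], and a rotation in the eigenspace.

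The later treatments known to us quote these results, as in [6], or follow a similar route, as Natik and Smith [12] do for graphons using a Krein–Rutman theorem. A monotone eigenvector can also be obtained as a limit of iterates of an operator that preserves monotonicity. This is the method of a lemma of Peres on Glauber dynamics [11, Lemma 3]. It offers an alternative for the first part, but does not address the second.

Here both parts follow from a single statement, Theorem 3.2, which decomposes *every* Fiedler vector of a correctly ordered matrix into monotone vectors of the same eigenspace. The argument needs no Perron–Frobenius theorem, limit, auxiliary matrix or eigenvalue bound.

The ingredients have precedents. Identity (4) below appears in the proof of [1, Lemma 4.3], where it is applied to an eigenvector; we apply it also to vectors not yet known to be eigenvectors. For nonnegative similarities, the resulting inequality expresses stochastic monotonicity of the associated Markov chain [7]. Our splitting is the Jordan decomposition of a sequence, and its use is modelled on the classical device of splitting a lowest eigenfunction into positive and negative parts. A correlation inequality of Chebyshev type is used to identify an increasing eigenfunction in a second lemma of Peres [11, Lemma 4]. What we have not found in earlier work is Theorem 3.2 and the resulting proof of simplicity.

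Notation is fixed in §2, and the decomposition is proved in §3. Multiple eigenvalues, ties and reducible matrices are treated in §4, and the algorithm in §5. In §6 we recover the application to the consecutive ones problem, and §7 lists two questions.

## 2. Mathematical background.

Throughout, $A$ is a real symmetric $n\times n$ matrix. Its diagonal plays no role, and its entries may have either sign unless we say otherwise. An ordering of the indices that satisfies (1) is an *R-ordering*. We call $A$ *pre-R* if it has an R-ordering, and an *R-matrix* if $1,\dots,n$ is one.

The reversal of an R-ordering is an R-ordering. Its restriction to a subset $V$ is an R-ordering of the principal submatrix $A[V]$. Adding a constant to all entries does not change the R-orderings. In an R-matrix the corner $a_{1n}$ is a smallest off-diagonal entry, since $a_{1n}\le a_{1j}\le a_{ij}$ for $i<j$.

The *components* of $A$ are those of the graph joining distinct $i$ and $j$ when $a_{ij}\ne0$. The matrix is *irreducible* if it has just one component.

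The *Laplacian* $L$ of $A$ is given by

$$(Lu)_i=\sum_k a_{ik}(u_i-u_k).$$

It is symmetric and annihilates constant vectors, so it maps $H=\{u:\sum_i u_i=0\}$ into itself. For $n\ge2$, the *Fiedler value* $\lambda$ is the least eigenvalue of $L$ on $H$. Put

$$F=\{u\in H: Lu=\lambda u\}.$$

The nonzero elements of $F$ are the *Fiedler vectors*, and $\lambda$ is *simple* if $\dim F=1$. We assume $n\ge 2$ whenever these notions occur. Relabelling the indices only permutes the entries of the Fiedler vectors.

If $A$ is irreducible with nonnegative off-diagonal entries, the formula $u^tLu=\sum_{i<j}a_{ij}(u_i-u_j)^2$ shows that $\lambda>0$. In that case $\lambda$ is the second smallest eigenvalue of $L$, and $F$ is its entire eigenspace.

We use two standard facts. The first is the Rayleigh principle: since $L-\lambda I$ is positive semidefinite on $H$,

$$u\in H\ \text{ and }\ u^t(Lu-\lambda u)\le0\quad\Longrightarrow\quad u\in F.\tag{2}$$

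The second is Chebyshev's sum inequality: if $u\in H$ is nondecreasing and $w$ is nonincreasing, then

$$u^tw=\frac1n\sum_{i<j}(u_i-u_j)(w_i-w_j)\le0.\tag{3}$$

The equality follows by expanding the sum and using $\sum_i u_i=0$.

A *PQ-tree* [3] is a rooted ordered tree whose leaves are the indices and whose internal nodes are labelled P or Q. A leaf represents its one-element ordering. An internal node represents all concatenations of one ordering from each child. At a P-node the children may be taken in any order, and at a Q-node in the given order or its reverse. The tree is *proper* if every P-node has at least two children and every Q-node at least three.

## 3. The key theorem.

We first record how the Laplacian acts at a tie in a monotone vector.

**LEMMA 3.1.** *Let $A$ be an R-matrix, and let $u$ be a nondecreasing vector with $u_i=u_j$, where $i<j$. Then*

(a) *$(Lu)_i\ge(Lu)_j$;*

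(b) *if $u\in F$, then $a_{ik}=a_{jk}$ for every $k$ with $u_k\ne u_i$.*

*Proof.* Since $u_i=u_j$,

$$(Lu)_i-(Lu)_j=\sum_k(a_{ik}-a_{jk})(u_i-u_k).\tag{4}$$

If $u_k<u_i$, then $k<i<j$ and so $a_{ik}\ge a_{jk}$. If $u_k>u_i$, then $i<j<k$ and so $a_{ik}\le a_{jk}$. Every term is therefore nonnegative, which gives (a). If $u\in F$, the left side is $\lambda(u_i-u_j)=0$, so every term vanishes. This gives (b). □

For $x\in H$, define its *rising part* $p$ and its *falling part* $q$ to be the unique vectors in $H$ with

$$p_{i+1}-p_i=\max(x_{i+1}-x_i,\,0),\qquad q_{i+1}-q_i=\max(x_i-x_{i+1},\,0)\qquad(1\le i<n).$$

Both are nondecreasing, and $x=p-q$. For each $i$, at least one of them has equal entries at $i$ and $i+1$.

**THEOREM 3.2.** *Let $A$ be an R-matrix. The rising and falling parts of every $x\in F$ belong to $F$. In particular, $A$ has a nondecreasing Fiedler vector.*

*Proof.* Since $L(p-q)=\lambda(p-q)$, we may put

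$$w=Lp-\lambda p=Lq-\lambda q.$$

Given $i<n$, choose $u\in\{p,q\}$ with $u_i=u_{i+1}$. By Lemma 3.1(a),

$$w_i-w_{i+1}=(Lu)_i-(Lu)_{i+1}\ge0.$$

Thus $w$ is nonincreasing, and (3) gives $p^t(Lp-\lambda p)=p^tw\le0$. By (2) we have $p\in F$, and hence also $q=p-x\in F$. If $x\ne0$, at least one of $p$ and $q$ is nonzero. □

## 4. Multiple eigenvalues, ties and components.

The decomposition reduces simplicity of the Fiedler value to a question about monotone vectors, which Lemma 3.1 answers.

**THEOREM 4.1.** *The Fiedler value of an irreducible R-matrix with $a_{1n}=0$ is simple.*

*Proof.* By irreducibility there is a largest index $r>1$ with $a_{1r}\ne0$, and $r<n$ by hypothesis. We claim that a nondecreasing $u\in F$ with $u_r=u_{r+1}$ must be zero.

Since $a_{r1}\ne a_{r+1,1}$, Lemma 3.1(b) forces $u_1=u_r$. So the set $J=\{i:u_i=u_1\}$ contains $1,\dots,r$. For $i\in J$ and $k\notin J$, the same lemma gives $a_{ik}=a_{1k}$, which is zero because $k>r$. By irreducibility, $J$ contains every index. Thus $u$ is a constant vector in $H$, proving the claim.

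If now $x\in F$ has $x_r=x_{r+1}$, then by Theorem 3.2 the claim applies to both its rising and its falling part, so $x=0$. The linear functional $x\mapsto x_{r+1}-x_r$ is therefore injective on $F$, and $\dim F=1$. □

The remaining steps are combinatorial and follow the plan of [1, Theorem 4.7 and Lemma 4.2]. The first describes a Q-node.

**THEOREM 4.2.** *Let $A$ be pre-R with a simple Fiedler value. Let $V_1,\dots,V_m$ be the level sets of a Fiedler vector $x$, in increasing order of value. The R-orderings of $A$ are exactly the concatenations $\sigma_1\cdots\sigma_m$ and $\sigma_m\cdots\sigma_1$ in which each $\sigma_h$ is an R-ordering of $A[V_h]$.*

*Proof.* By Theorem 3.2 and simplicity, $x$ is monotone along every R-ordering. Hence every R-ordering has the stated form.

For the converse, relabel so that $A$ is an R-matrix and $x$ is nondecreasing. By reversal it suffices to treat $\sigma_1\cdots\sigma_m$. Let $i,j,k$ appear there in this order. We check (1).

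- If $x_i=x_j=x_k$, the three indices lie in one $\sigma_h$, where (1) holds.
- If $x_i<x_j<x_k$, then $i<j<k$, and (1) holds because $A$ is an R-matrix.
- If $x_i=x_j<x_k$, then $k$ exceeds both $i$ and $j$, so $a_{ij}\ge\min(a_{ik},a_{jk})$. Lemma 3.1(b) gives $a_{ik}=a_{jk}$, and (1) follows.

The case $x_i<x_j=x_k$ is symmetric to the last one. □

In particular, if $x$ has no repeated entries, sorting it upward and downward gives the only two R-orderings. The next lemma describes a P-node.

**LEMMA 4.3.** *Let $A$ be pre-R with nonnegative off-diagonal entries. Its R-orderings are exactly the concatenations, in any order, of one R-ordering of each component.*

*Proof.* Suppose that in some R-ordering an index $j$ outside a component $U$ lies between two members of $U$. A path in $U$ joining them has an edge $ik$ with $j$ between $i$ and $k$. Then $a_{ij}\ge a_{ik}>0$, so $j\in U$, a contradiction. Each component is therefore consecutive, and the ordering has the stated form.

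Conversely, let $i,j,k$ appear in this order in such a concatenation. Either all three lie in one component, or $i$ and $k$ lie in different components and $a_{ik}=0$. In both cases (1) holds. □

## 5. Correctness of the spectral algorithm.

Figure 1 restates the algorithm of [1]. The separate instruction given there for two indices is covered by step 3, since a $2\times2$ matrix is reducible after step 2.

> **Spectral–Sort**$(A)$
>
> 1. If $A$ has one index, return it as a leaf.
> 2. Subtract the least off-diagonal entry from all entries of $A$.
> 3. If $A$ has components $U_1,\dots,U_s$ with $s\ge2$, return a P-node with children Spectral–Sort$(A[U_h])$, $h=1,\dots,s$.
> 4. Otherwise take a Fiedler vector of $A$, with level sets $V_1,\dots,V_m$ in increasing order of value. Return a Q-node with children Spectral–Sort$(A[V_h])$, $h=1,\dots,m$, in this order.

FIG. 1. *The algorithm of Atkins, Boman and Hendrickson.*

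**THEOREM 5.1.** *With Fiedler vectors computed exactly, Spectral–Sort terminates on every real symmetric matrix $A$. If $A$ is pre-R, the output is a proper PQ-tree that represents exactly the R-orderings of $A$.*

*Proof.* A Fiedler vector is nonzero and sums to zero, so it is not constant. Every recursive call is therefore made on a proper subset of the indices, and the algorithm terminates.

For pre-R input we use induction on $n$, the case $n=1$ being clear. Step 2 preserves the R-orderings and makes the least off-diagonal entry zero. Principal submatrices are pre-R, so the recursive calls return correct, proper trees.

If step 3 applies, its output is correct by Lemma 4.3, and the new P-node has at least two children.

If step 4 applies, relabel along an R-ordering. Then $A$ is an irreducible R-matrix with $a_{1n}=0$. Its Fiedler value is simple by Theorem 4.1, so the output is correct by Theorem 4.2. It remains to see that $m\ge3$. If $m=2$, then $1$ and $n$ lie in different level sets. Lemma 3.1(b) gives $a_{ik}=a_{1k}=a_{1n}=0$ for all $i$ in the level set of $1$ and all $k$ in that of $n$, contradicting irreducibility. □

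As noted in [1], this also decides whether an instance is well posed: take any ordering represented by the output and test (1).

## 6. Related ordering problems.

A finite sequence $c$ is *unimodal* if it is nondecreasing up to some point and nonincreasing afterwards. Equivalently, $c_j\ge\min(c_i,c_k)$ whenever $i<j<k$. For a sequence of zeros and ones, this says that the ones are consecutive.

The applications in [1] to consecutive ones and to unimodal columns rest on the following result of Kendall [8, 9]. We include a proof for completeness.

**THEOREM 6.1 (KENDALL).** *Let $C$ be a real matrix whose rows can be ordered so that every column is unimodal, and put $a_{ij}=\sum_l\min(c_{il},c_{jl})$. The row orderings that make every column unimodal are exactly the R-orderings of $A$.*

*Proof.* Let $i,j,k$ appear in this order. In a unimodal column $c$, the number $\min(c_i,c_k)$ is at most both $\min(c_i,c_j)$ and $\min(c_j,c_k)$. If all columns are unimodal, summing gives (1).

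Conversely, suppose that (1) holds but some column has $c_j<\min(c_i,c_k)$. This column contributes less to $a_{ij}$ than to $a_{ik}$. Since $a_{ij}\ge a_{ik}$, another column contributes more to $a_{ij}$ than to $a_{ik}$, and in that column $c_k<\min(c_i,c_j)$. Symmetrically, a third column has $c_i<\min(c_j,c_k)$. Whichever of the three rows is placed between the other two, some column then fails to be unimodal. This contradicts the hypothesis on $C$. □

For such a matrix $C$, Theorem 5.1 shows that Spectral–Sort$(A)$ finds all the required row orderings. When $C$ is a $(0,1)$-matrix we have $A=CC^t$, and this solves the consecutive ones problem.

## 7. Open problems.

Our proof concerns exact data and exact eigenvectors, and it leaves the running time of the algorithm unchanged. It suggests two questions.

First, if (1) holds only approximately, identity (4) still limits how far the vector $w$ in Theorem 3.2 can be from monotone. Does this give useful bounds on the distance from a Fiedler vector to the monotone vectors?

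Second, rising and falling parts make sense for any function of bounded variation. Can the same decomposition be used to weaken the regularity assumptions under which monotonicity and simplicity are proved for graphons in [12]?
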